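\documentclass[journal]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newlist{condB}{enumerate}{1}
\setlist[condB]{label=\textup{(B\arabic*)},ref=\textup{(B\arabic*)},leftmargin=*,itemsep=1pt,topsep=2pt}
\newlist{romanlist}{enumerate}{1}
\setlist[romanlist]{label=\textup{(\roman*)},leftmargin=*,itemsep=1pt,topsep=2pt}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Jbar}{\overline{J}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Laws}{\mathcal{T}}
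\newcommand{\Model}{\mathsf{M}}
\newcommand{\Class}{\mathcal{M}}
\allowdisplaybreaks

\begin{document}

\title{When Do Complete Local Certificates\\ for Long-Run Average Costs Exist?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines which assumptions on return times allow a complete local proof rule for long-run average costs on countable state spaces.
Such a rule was recently given for irreducible positive recurrent Markov chains with integrable cost.
We call a rule local if it reads the transition probabilities only through their supports and a bounded number of one-step expectations per state and action, and we require soundness on all countable models.
Consider the controlled chains with bounded costs whose return times to a reference state have their distributions in a given set.
We prove that some local rule certifies, on this class, every bound that holds for all policies if and only if the set is uniformly integrable.
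In that case two expectations suffice.
Without control, the condition is that each distribution has a finite mean.
The failure can be extreme.
On one finitely branching irreducible chain with costs in $\{0,1\}$, the time average tends to $0$ almost surely, and no local rule certifies an upper bound below $1$.
For each fixed number of expectations, the gap comes arbitrarily close to $1$ on two-action models that are irreducible and positive recurrent under every stationary policy.
We also compute, for every law of a regeneration cycle with bounded costs, the infimum of the bounds that can be certified on all irreducible chains with that law.
The Poisson inequality with a nonnegative bias already reaches this infimum.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

\IEEEPARstart{A}{ stochastic} system that operates indefinitely is often judged by its cost per step in the long run~\cite{Puterman94,ABFGM93}.
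When the state space is infinite, this cost can rarely be computed.
One bounds it instead by exhibiting a certificate, that is, a few functions of the state that satisfy inequalities over one transition.
A rule for such certificates is \emph{sound} if every certified bound is true, and \emph{complete} if every true bound has a certificate.

On countable Markov chains, sound and complete rules that need no recurrence assumption are known for almost-sure reachability~\cite{MS25} and for almost-sure $\omega$-regular properties~\cite{AGIR26}.
Kordabad, Majumdar, Sathiyanarayana and Soudjani ask for such a rule for the long-run average cost~\cite[Problem~1]{KMSS26}.
They give a rule that is sound on all countable chains, and they prove it complete when the chain is irreducible and positive recurrent and the cost is integrable in steady state.
They leave controlled chains to future work.

One might expect a better rule to remove the recurrence assumption.
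One might also expect the result to carry over to controlled chains that are positive recurrent under every policy.
We show that both expectations are false for all rules built from a fixed number of one-step expectations.
Our main result, Theorem~\ref{thm:main}, locates the boundary exactly.
A class of controlled chains with bounded costs, specified by the distributions of its return times, admits a sound and complete rule of this kind if and only if these distributions are uniformly integrable.
For chains without control, the boundary is positive recurrence.
Throughout, a bound on a controlled chain has to hold for all history-dependent policies.

\smallskip
\emph{Our approach.}
We place no restriction on the form of a certificate or on the computation that checks it.
We restrict only what the check learns about the transition probabilities.
At each state and action, it sees the support of the next state and the expectations of $k$ functions, which are chosen together with the certificate.
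We call such a rule \emph{local of order $k$}.
The rule of~\cite{KMSS26} has order four.
Two models that agree in this information accept the same certificate, and we call them twins.
A sound rule therefore certifies a bound only if the bound holds for every twin.

The difficulty is that the $k$ functions are chosen with full knowledge of the model.
For a positive recurrent chain with bounded cost, two well-chosen functions force a true bound on all twins.
We show that this protection is lost when cycles of arbitrarily large length carry a nonvanishing share of the time.
We construct models in which the true bound results from a separate balance at each time scale.
Finitely many linear constraints cannot protect all of these balances, and we find a twin that upsets infinitely many of them.

This method gives three further results.
For each law of the cost sequence over a cycle, with bounded costs, we compute the infimum of the bounds that can be certified on every irreducible chain with that law (Theorem~\ref{thm:optimal}).
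We construct a finitely branching chain with average cost $0$ on which only the trivial bounds can be certified (Theorem~\ref{thm:finite}).
For each order, we obtain nearly the same gap on a two-action model with uniformly bounded mean return times (Theorem~\ref{thm:twoaction}).
A separate argument rules out convex rules and rules with countably many labels already on the simple random walk (Theorem~\ref{thm:walk}).

\emph{Related work.}
The sufficiency half of our main result is close to classical theory.
Its bias is the first-passage bias of~\cite{DermanVeinott67,Hordijk74}.
Uniform integrability plays the role of the decay clause in Hordijk's Lyapunov condition~\cite{Hordijk74}, whose equivalent forms are studied in~\cite{CH92}.
The use of a monotone gauge function in place of a limit follows~\cite{KMSS26}.
The soundness of the Poisson inequality with a nonnegative bias is the comparison theorem of~\cite[Ch.~14]{MeynTweedie93}, see also~\cite{GlynnZeevi08}.

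Our main contribution is the necessity half.
Known counterexamples show that the optimality equation can lack a solution~\cite{CavazosCadena91} and that a nonstationary policy can outperform every stationary one~\cite{FisherRoss68}.
They concern a particular equation or class of policies, and they leave other certificates possible.

Constructing two inputs that agree on the available information is a standard method for lower bounds~\cite{TWW88}.
It was recently used to show that finitely many diagnostics cannot certify the convergence of a sampler~\cite{Smola26}.
Changing a mean through a far tail goes back to~\cite{BahadurSavage56}.
The splicing of certificates in Theorem~\ref{thm:walk} adapts the cut-and-paste method for locally checkable proofs~\cite{KKP10,GoosSuomela16}.

\emph{Outline.}
Section~\ref{sec:setting} defines local rules and states the problem.
Section~\ref{sec:rule} gives a complete rule under uniform integrability.
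Section~\ref{sec:chains} treats chains, and Section~\ref{sec:controlled} proves the main result.
Section~\ref{sec:cases} studies finitely branching models, and Section~\ref{sec:conclusion} concludes.

\section{Setting and Problem Statement}
\label{sec:setting}

\subsection{Controlled Chains with Long-Run Average Cost}

Let $\N=\{0,1,\dots\}$.
For a measure $\mu$ and a function $f$ on a countable set, we write $\mu(f)=\sum_y\mu(y)f(y)$.
A \emph{model} $\Model$ consists of a countable state space $S$, countable nonempty action sets $A(x)$, transition probabilities $p(y\mid x,a)$ and real costs $c(x,a)$.
We set $(P_af)(x)=\sum_yp(y\mid x,a)f(y)$.
A \emph{chain} is a model with one action at each state, and for chains we omit actions and policies from the notation.

A \emph{policy} $u$ selects the action $A_t$ from the history up to the current state $X_t$, possibly at random.
For an initial state $x$, let
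\begin{equation*}
 J_N^u(x)=\frac1N\,\E_x^u\Bigl[\sum_{t=0}^{N-1}c(X_t,A_t)\Bigr],
\end{equation*}
and let $J^u(x)$ and $\Jbar^u(x)$ be its limit inferior and limit superior as $N\to\infty$.
A bound $\rho\in\R$ is \emph{valid} if these expectations are well defined and $\Jbar^u(x)\le\rho$ for all $u$ and $x$.
We treat upper bounds only.
Lower bounds on $J^u$ are obtained by changing the sign of the cost.

For a reference state $z$, let $\sigma_z=\inf\{t\ge0\mid X_t=z\}$ and $\tau_z=\inf\{t\ge1\mid X_t=z\}$.
A \emph{cycle} runs from one visit to $z$ up to, and excluding, the next.
A state is \emph{accessible} from $z$ if some policy reaches it from $z$ with positive probability.

The next lemma, proved in Appendix~\ref{app:restart}, combines policies for different horizons.

\begin{lemma}[Restart]
\label{lem:restart}
Let the costs lie in $[0,1]$, and let some policy reach $z$ almost surely from every state.
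If $J_{N_n}^{u_n}(z)\ge\gamma$ for policies $u_n$ and horizons $N_n\to\infty$, then $\Jbar^u(z)\ge\gamma$ for some policy $u$.
\end{lemma}

\subsection{Local Rules}

\begin{definition}[Tests and twins]
\label{def:twin}
A \emph{test family of order $k\in\N$} for $\Model$ is a family of functions $\varphi_{x,a}:S\to\R^k$ such that each sum
\begin{equation}
\label{eq:tests}
 \sum_yp(y\mid x,a)\,\varphi_{x,a}(y)
\end{equation}
converges absolutely.
A \emph{$\varphi$-twin} of $\Model$ is a model with the same states, actions and costs in which every distribution $p(\cdot\mid x,a)$ has the same support as in $\Model$, and every sum~\eqref{eq:tests} converges absolutely to the same value as in $\Model$.
\end{definition}

\begin{definition}[Local rule]
\label{def:rule}
A \emph{rule} specifies a set of accepted certificates for each model $\Model$ and scalar $\rho$.
A certificate may be any mathematical object.
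The rule \emph{certifies} $\rho$ on $\Model$ if this set is nonempty.
It is \emph{local} if, for every certificate accepted for $(\Model,\rho)$, there is a test family $\varphi$ such that the certificate is also accepted for $(\Model',\rho)$ whenever $\Model'$ is a $\varphi$-twin of $\Model$.
It has \emph{order $k$} if $\varphi$ can always be taken of order $k$.
\end{definition}

Thus the number of tests of a local rule may depend on the certificate, unless an order is specified.
A rule is \emph{sound} if, on every model, it certifies only valid bounds.
It is \emph{complete} on a class if it certifies all valid bounds on the models of that class.
It is \emph{approximately complete} on the class if it certifies $\rho+\varepsilon$ for every valid $\rho$ and every $\varepsilon>0$.

To show that no sound local rule of order $k$ certifies $\rho$ on $\Model$, it suffices to construct, for every test family of order $k$, a twin on which $\rho$ is not valid.

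\begin{example}[Known rules]
\label{ex:known}
A certificate of the final rule of~\cite{KMSS26} contains functions $h,w,V,U$ and a state $z$.
One of its seven conditions depends on the kernel through the supports.
In the others, the kernel at $x$ occurs only in the expectations of
\begin{gather*}
 h(y),\qquad w(y)\ind_{\{y\ne z\}},\qquad w(y)V(y)\ind_{\{y\ne z\}},\\
 w(y)\ind_{\{y\ne z,\ U(y)\ge U(x)\}}.
\end{gather*}
This rule is therefore local of order four.
A condition on the $m$-step expectation $P^mh$ is covered by the $m$ tests $h,Ph,\dots,P^{m-1}h$.
Invariant sets, gauge functions and ordinal ranks are unrestricted, as long as the probabilities enter only through supports and tests.
\end{example}

\begin{remark}[Scope]
\label{rem:scope}
Problem~1 of~\cite{KMSS26} does not specify how an inequality may depend on $p(\cdot\mid x)$.
Definition~\ref{def:rule} is our formalization.
Some restriction is needed, since otherwise one function value can encode the whole chain, each state can compare this code with its own transitions, and one inequality can state that the encoded chain satisfies the bound, as in~\cite{KKP10}.
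Our definition does not cover rules that inspect an unbounded number of individual probabilities at a state.
Nor does it cover infinite families of functions, such as the iterates of value iteration.
\end{remark}

\subsection{Classes Defined by Return Times}

Let $\Laws$ be a nonempty set of probability distributions on $\{1,2,\dots\}$.
It is \emph{uniformly integrable} if
\begin{equation*}
 \lim_{n\to\infty}\ \sup_{\nu\in\Laws}\ \sum_{L\ge n}L\,\nu(L)=0.
\end{equation*}
Let $\Class(\Laws)$ be the class of models with bounded costs that have a state $z$ with two properties.
Every state is accessible from $z$, and under every deterministic policy started at $z$, the distribution of $\tau_z$ belongs to $\Laws$.

\begin{problem}
\label{prob:main}
For which sets $\Laws$ is there a sound local rule that is complete on $\Class(\Laws)$?
For which sets is there one that is complete on the chains in $\Class(\Laws)$?
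\end{problem}

\section{The Bellman Rule}
\label{sec:rule}

We begin with sufficiency.
In this section the cost may be unbounded.

\begin{definition}[Bellman certificate]
\label{def:bellman}
A \emph{Bellman certificate} for $\rho$ consists of $h:S\to\R$, $W:S\to[0,\infty)$ and a nondecreasing $\psi:[0,\infty)\to[0,\infty)$ such that, for all $x\in S$ and $a\in A(x)$,
\begin{condB}
\item \label{itm:b1} $c(x,a)+(P_ah)(x)\le\rho+h(x)$,
\item \label{itm:b2} $(P_aW)(x)\le W(x)+1$,
\item \label{itm:b3} $|h(x)|\le\psi\bigl(W(x)/(1+|h(x)|)\bigr)$.
\end{condB}
\end{definition}

Let $m\ge1$.
Distinguishing whether the argument of $\psi$ in~\ref{itm:b3} exceeds $m$ gives
\begin{equation}
\label{eq:gauge}
 |h|\le\psi(m)+W/m.
\end{equation}
Hence the sum $P_ah$ converges absolutely.
The rule that accepts Bellman certificates is local of order two, with the tests $h$ and $W$.

\begin{assumption}[Uniformly integrable cycles]
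\label{ass:ui}
Every state is accessible from $z$.
Under the deterministic policies started at $z$, the variable
\begin{equation*}
 C=\sum_{t=0}^{\tau_z-1}\bigl(1+|c(X_t,A_t)|\bigr)
\end{equation*}
is finite almost surely, and $\sup_u\E_z^u[C\ind_{\{C\ge n\}}]\to0$ as $n\to\infty$.
\end{assumption}

\begin{theorem}[Soundness and completeness of the Bellman rule]
\label{thm:bellman}
The Bellman rule is sound.
Under Assumption~\ref{ass:ui} it certifies every valid bound.
\end{theorem}

\begin{proof}
\emph{Soundness.}
Under any policy, \ref{itm:b2} gives $\E_x^u[W(X_t)]\le W(x)+t$.
By~\eqref{eq:gauge}, $h(X_t)$ is integrable and $\limsup_N\E_x^u|h(X_N)|/N\le1/m$ for every $m$.
By~\ref{itm:b1}, the positive part of each cost is integrable, and summation gives
\begin{equation*}
 NJ_N^u(x)\le N\rho+h(x)-\E_x^u[h(X_N)].
\end{equation*}
Thus $\Jbar^u(x)\le\rho$.

\emph{Completeness.}
Let $\rho$ be valid.
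All suprema in this part range over deterministic policies.
By the theorem of de la Vall\'ee-Poussin~\cite[Ch.~II]{DellacherieMeyer78}, there are a convex nondecreasing $\Phi:[0,\infty)\to[0,\infty)$ and $K\in[1,\infty)$ with $\Phi(0)=0$, $\Phi(s)/s\to\infty$ and $\sup_u\E_z^u[\Phi(C)]\le K$.
Let $D$ be defined like $C$ with $\sigma_z$ in place of $\tau_z$, and set
\begin{align*}
 W(x)&=\frac1K\sup_u\E_x^u[\Phi(D)],\\
 h(x)&=\sup_u\E_x^u\Bigl[\sum_{t=0}^{\sigma_z-1}\bigl(c(X_t,A_t)-\rho\bigr)\Bigr].
\end{align*}
Both functions vanish at $z$.
For $x\ne z$, some deterministic policy follows a fixed path from $z$ to $x$, without a return to $z$, with a probability $\beta>0$.
Continuing it by an arbitrary deterministic policy shows $W(x)\le1/\beta$.

Let $b=\max\{1,|\rho|\}$.
Then $|h(x)|\le b\sup_u\E_x^u[D]$, and Jensen's inequality shows that $h$ is finite and $\Phi(|h|/b)\le KW$.
Hence~\ref{itm:b3} holds with
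\begin{equation*}
 \psi(r)=\sup\{s\ge0\mid\Phi(s/b)\le Kr(1+s)\},
\end{equation*}
which is finite because $\Phi$ is superlinear.

Now take the action $a$ at $x$, and continue from each successor with a policy that nearly attains the supremum in $W$ or in $h$.
This gives $(P_aW)(x)\le K^{-1}\sup_u\E_x^u[\Phi(C)]$ and
\begin{multline}
\label{eq:onestep}
 c(x,a)-\rho+(P_ah)(x)\\
 \le\sup_u\E_x^u\Bigl[\sum_{t=0}^{\tau_z-1}\bigl(c(X_t,A_t)-\rho\bigr)\Bigr].
\end{multline}
For $x\ne z$ we have $\tau_z=\sigma_z$, and the two right sides are $W(x)$ and $h(x)$.
For $x=z$ the first is at most one.
It remains to show that the right side of~\eqref{eq:onestep} is at most zero at $z$.

Fix a deterministic policy $u$ and restart it at each visit to $z$.
The history since the last visit is then an irreducible positive recurrent chain with integrable cost.
Its expected average cost converges to the mean cost of a cycle divided by the mean length of a cycle~\cite[Eq.~(1) and Lemma~2]{KMSS26}.
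This ratio is at most $\rho$, because $\rho$ is valid.
\end{proof}

\section{Chains beyond Positive Recurrence}
\label{sec:chains}

\subsection{Replacing the Tail of a Distribution}

A \emph{cycle law} is a probability distribution $\mu$ on a countable set $\Omega$ of finite real sequences $\omega=(\omega_0,\dots,\omega_{L(\omega)-1})$ with a common first entry.
We assume $\mu(\omega)>0$ for all $\omega\in\Omega$.
A chain has the cycle law $\mu$ at $z$ if $(c(X_0),\dots,c(X_{\tau_z-1}))$ has the distribution $\mu$ under $\Prob_z$.

One such chain is the \emph{star chain} of $\mu$.
Its states are $z$, with cost $\omega_0$, and the pairs $(\omega,t)$ with $1\le t<L(\omega)$, with cost $\omega_t$.
At $z$ it draws $\omega$ from $\mu$, visits these pairs in order and returns to $z$.
The star chain is irreducible and recurrent.
The successors of $z$ correspond to the elements of $\Omega$, so a test at $z$ is a function on $\Omega$.

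The next lemma states that finitely many tests say very little about the tail of $\mu$.
Its proof is in Appendix~\ref{app:tail}.

\begin{lemma}[Tail replacement]
\label{lem:tail}
Let $\varphi:\Omega\to\R^k$ and $g=1+|\varphi|$, with $\mu(g)<\infty$.
There are a finite set $F\subseteq\Omega$ and $\kappa\in(0,1]$ with the following property.
For every nonnegative measure $r$ with $r(g)\le\kappa$, there is a nonnegative measure $q_0$ on $F$ such that $q=q_0+r$ is a probability distribution and $q(\varphi)=\mu(\varphi)$.
\end{lemma}

If $r$ is positive on all of $\Omega$, the star chain of $q$ is a twin of the star chain of $\mu$.
It follows that neither positive recurrence nor the integrability of the cost can be dropped from~\cite{KMSS26}, whichever local rule is used.

\begin{proposition}[Both hypotheses are needed]
\label{prop:chains}
Let $\nu$ be a distribution on $\{1,2,\dots\}$.
\begin{romanlist}
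\item Let $\nu$ have infinite mean and let $\varepsilon\in(0,1)$.
There is an irreducible chain with the return-time distribution $\nu$, costs in $[0,1]$ and $J=\Jbar=\varepsilon$, on which no sound local rule certifies any $\rho<1$.
\item Let $\nu$ have finite mean and unbounded support.
There is an irreducible chain with the return-time distribution $\nu$, unbounded costs and $J=\Jbar=0$, on which no sound local rule certifies any $\rho\in\R$.
\end{romanlist}
\end{proposition}

\begin{proof}
Draw $L$ from $\nu$.
In (i), let $\omega$ be $(\varepsilon,1,\dots,1)$ with probability $\varepsilon$ and $(\varepsilon,0,\dots,0)$ otherwise.
In (ii), let $\omega=\pm(0,f(1),\dots,f(L-1))$ with a fair sign, where $f(t)=1/\nu(L>t)$.
In the star chain, $\E_z[c(X_t)]$ equals $\varepsilon$ in (i) and $0$ in (ii), for every $t$.
Every other state leads to $z$ after a fixed number of steps, which gives the stated averages.

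Fix a test at $z$, and take $g$ and $\kappa$ from Lemma~\ref{lem:tail}.
Let $\Omega^+=\{\omega\mid L(\omega)\ge2,\ \omega_1>0\}$ and $\kappa'=\kappa/\mu(g)$.
Apply the lemma to
\begin{equation*}
 r(\omega)=
 \begin{cases}
 \kappa'\mu(\omega),&\omega\in\Omega^+,\\
 \kappa'\mu(\omega)\big/\bigl(L(\omega)+\sum_t|\omega_t|\bigr),&\omega\notin\Omega^+.
 \end{cases}
\end{equation*}

In the twin for (i), the cycle length has infinite mean, so $o(N)$ cycles begin before time $N$ almost surely.
The number of steps per cycle with a cost below one has finite mean.
By the strong law of large numbers, the time average tends to one almost surely, and hence $J(z)=1$.

The twin for (ii) is positive recurrent.
The negative costs of a cycle have a finite mean total, and the positive costs have an infinite mean total.
Applying the cycle ratio formula to $\min\{c,m\}$ and letting $m\to\infty$ gives $J(z)=\infty$.
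\end{proof}

\subsection{The Best Certifiable Bound}

Some null recurrent chains do have useful certificates.
We now determine how good a bound can be guaranteed from the cycle law.
For $\rho\in\R$, define the total and the largest excess cost of a cycle by
\begin{equation*}
 Z_\rho(\omega)=\sum_{t<L(\omega)}(\omega_t-\rho),\quad
 M_\rho(\omega)=\max_{0\le n\le L(\omega)}\sum_{t<n}(\omega_t-\rho),
\end{equation*}
and let
\begin{equation*}
 \rho^\sharp=\inf\{\rho\mid\mu(M_\rho)<\infty\text{ and }\mu(Z_\rho)<0\}.
\end{equation*}
Suppose that the costs lie in $[0,1]$, so that $\rho^\sharp\in[0,1]$.
If $\mu(L)<\infty$, then $\rho^\sharp$ is the average cost.
If $\mu(L)=\infty$, then $\mu(M_\rho)<\infty$ implies $\mu(Z_{\rho'})=-\infty$ for all $\rho'>\rho$, and therefore
\begin{equation}
\label{eq:sharpnull}
 \rho^\sharp=\inf\{\rho\mid\mu(M_\rho)<\infty\}.
\end{equation}

\begin{theorem}[Optimality of the Poisson inequality]
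\label{thm:optimal}
Let $\mu$ be a cycle law with costs in $[0,1]$.
\begin{romanlist}
\item If $\rho>\rho^\sharp$, then every irreducible chain with the cycle law $\mu$ has a function $h:S\to[0,\infty)$ with $c+Ph\le\rho+h$.
This condition is a sound local rule of order one.
\item If $\rho<\rho^\sharp$, then no sound local rule certifies $\rho$ on the star chain of $\mu$.
\end{romanlist}
\end{theorem}

\begin{proof}
(i) Summing the inequality gives $NJ_N(x)\le N\rho+h(x)$, which is soundness.
As $K\to\infty$, the function $\max\{M_\rho-K,Z_\rho\}$ decreases to $Z_\rho$, and it is at most $M_\rho$.
Hence its mean is at most zero for some $K\ge0$.
Let $M'$ and $Z'$ be the largest and the total excess of the sequence $(c(X_t))_{t<\sigma_z}$, and set
\begin{equation*}
 h(x)=\E_x\bigl[\max\{M',Z'+K\}\bigr]\ge0.
\end{equation*}
Then $h(z)=K$.
For $x\ne z$, a cycle begins with positive probability by a fixed path of some length $m$ from $z$ to $x$.
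On this event, $M_\rho+m$ bounds the largest excess of the remaining path.
Hence $h(x)<\infty$.

Splitting off the first step gives $h(x)\ge c(x)-\rho+(Ph)(x)$ for $x\ne z$.
At $z$ it gives
\begin{equation*}
 c(z)-\rho+(Ph)(z)\le\mu\bigl(\max\{M_\rho,Z_\rho+K\}\bigr)\le K.
\end{equation*}

(ii) The bound is not valid if $\rho<0$ or if $\mu(L)<\infty$.
Otherwise fix $\rho'\in(\rho,\rho^\sharp)$ and write $M=M_{\rho'}$.
By~\eqref{eq:sharpnull}, $\mu(M)=\infty$.
Fix a test at $z$ and take $g$, $F$ and $\kappa$ from Lemma~\ref{lem:tail}.
Since $\mu(g)<\infty$, the ratio $M/g$ is unbounded.

Set $\theta_0=\kappa$.
For $i=1,2,\dots$, let
\begin{equation*}
 B_i=1+\max_{\omega\in F}L(\omega)+\sum_{j=1}^{i-1}L(\omega^j),
\end{equation*}
and choose $\omega^i\in\Omega$ such that $\theta_i=2^{-i-1}\theta_{i-1}/g(\omega^i)$ satisfies
\begin{equation*}
 \theta_iM(\omega^i)\ge iB_i.
\end{equation*}
Choose also a measure $r_0$, positive on $\Omega$, with $r_0(g)\le\kappa/2$ and $r_0(L)\le1$.
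Since $\sum_{i\ge1}\theta_ig(\omega^i)\le\kappa/2$, Lemma~\ref{lem:tail} gives a twin with the cycle law
\begin{equation*}
 q=q_0+r_0+\sum_{i\ge1}\theta_i\delta_{\omega^i},
\end{equation*}
where $\delta_\omega$ is the point mass at $\omega$.

Regard each cycle as drawn from one component of this mixture.
Let $R$ be the starting time of the first cycle drawn from a component $\theta_j\delta_{\omega^j}$ with $j\ge i$.
The other components contribute at most $B_i$ to the mean length, so Wald's identity gives $\E_z[R]\le B_i/\theta_i\le M(\omega^i)/i$.
Since $\sum_{j>i}\theta_j\le2^{-i}\theta_i$, the cycle that starts at $R$ is $\omega^i$ with probability at least $1-2^{-i}$.

Let $N_i$ attain the maximum in $M(\omega^i)$.
Then $N_i\ge M(\omega^i)\ge i$, and the first $N_i$ entries of $\omega^i$ sum to at least $\rho'N_i$.
If $\omega^i$ starts at time $R$, the cost before time $N_i$ is therefore at least $\rho'N_i-R$.
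Hence
\begin{equation*}
 J_{N_i}(z)\ge(1-2^{-i})\rho'-1/i
\end{equation*}
in the twin, and $\Jbar(z)\ge\rho'>\rho$.
\end{proof}

\begin{example}[A channel with long outages]
After each visit to $z$, a channel has an outage of length $O$ and then works for an independent time $G$.
The cost is one during outages and zero otherwise.
Let $\Prob(O>t)\sim t^{-2/3}$ and $\Prob(G>t)\sim t^{-1/3}$.
Almost surely, the first $n+1$ outages have total length $o(n^2)$, because $\E[O^{1/2}]<\infty$, and one of the first $n$ working periods exceeds $n^{5/2}$ for all large $n$.
The fraction of time in outage thus tends to zero.
However, $M_\rho\ge(1-\rho)O-1$ for $\rho\in[0,1)$, and hence $\rho^\sharp=1$.
No sound local rule certifies a nontrivial bound on the star chain of this channel.
\end{example}

\section{The Dichotomy for Controlled Chains}
\label{sec:controlled}

A controlled chain can violate uniform integrability even when its mean return times are uniformly bounded.
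Each action then has a finite mean cycle, and the tests can fix the mean length and the mean cost of that cycle.
The argument of the previous section does not apply.
We instead concentrate the time spent in long cycles on a few lengths, and we then bias the cost inside these cycles.

\begin{proposition}[Failure without uniform integrability]
\label{prop:controlled}
Suppose that $\Laws$ is not uniformly integrable.
There are a model in $\Class(\Laws)$ and constants $\gamma_k>0$, $k\in\N$, such that $J^u=\Jbar^u=\tfrac12$ for every policy, and every test family of order $k$ has a twin in which $\Jbar^u(z)\ge\tfrac12+\gamma_k$ for some policy.
\end{proposition}

\begin{proof}
\emph{The model.}
There are $\delta>0$ and distributions $\nu_n\in\Laws$, $n\ge1$, with
\begin{equation}
\label{eq:heavy}
 \sum_{L\ge n}L\,\nu_n(L)>\delta\sum_{L<n}L\,\nu_n(L).
\end{equation}
Indeed, suppose that for each $\delta>0$ there is an $n$ for which the reverse inequality holds on all of $\Laws$.
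The case $\delta=1$ bounds all means by a constant $K$.
For general $\delta$ the tails are then at most $\delta K$, so $\Laws$ is uniformly integrable.

The state $z$ has the cost $\tfrac12$ and the actions $n=1,2,\dots$.
The action $n$ draws $L$ from $\nu_n$, together with independent fair bits $b_i\in\{0,1\}$ for all $i\in\N$ with $2^i<L$.
The process then visits the states $(L,b,t)$ for $t=1,\dots,L-1$ and returns to $z$.
The cost of $(L,b,t)$ is $b_i$ for $2^i\le t<2^{i+1}$.
We keep the accessible states only, so the model belongs to $\Class(\Laws)$.
Given the past and the length of a cycle, each cost in the cycle has mean $\tfrac12$.
Hence every policy has the average cost $\tfrac12$.

Fix a test family of order $k$.
We modify each action $n\ge2^{k+1}$ at $z$ in two steps and leave everything else unchanged.
Let $\varphi(L,b)$ be the test of the action $n$, and let $\bar\varphi(L)$ be its mean over the bits.

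\emph{Concentrating the lengths.}
Let $m=\sum_{L<n}L\nu_n(L)$.
By~\eqref{eq:heavy} there is $n'$ with $w:=\sum_{L=n}^{n'}L\nu_n(L)>\delta m$.
We apply Carath\'eodory's theorem for cones to
\begin{equation*}
 \sum_{L=n}^{n'}\nu_n(L)\,\bigl(1,L,\bar\varphi(L)\bigr)\in\R^{k+2}.
\end{equation*}
It redistributes the mass on $[n,n']$ to at most $k+2$ points of the support in this interval, without changing the sum.
Let $\nu'$ be the average of $\nu_n$ and the redistributed law.
Then $\nu'$ has the same support and the same mean of $\bar\varphi$ as $\nu_n$.
Some $T\in[n,n']$ satisfies $T\nu'(T)\ge w/(2k+4)$.
Since $\sum_{L<T}L\nu'(L)\le m+w\le(1+1/\delta)w$, we obtain
\begin{equation}
\label{eq:wait}
 \frac{\sum_{L<T}L\,\nu'(L)}{\nu'(L\ge T)}\le\Gamma T,\qquad
 \Gamma=(2k+4)(1+1/\delta).
\end{equation}
We call a cycle of the action $n$ \emph{long} if $L\ge T$.

\emph{Biasing the costs.}
Let $p'$ be the law of $(L,b)$ with $L$ drawn from $\nu'$ and fair bits.
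Let $I$ consist of the $k+1$ largest $i\in\N$ with $2^{i+1}\le T$.
These indices satisfy $2^i>2^{-k-2}T$.
For $i\in I$, set $\chi_i=2b_i-1$ on long cycles and $\chi_i=0$ on the others.
The $k+1$ vectors $p'(\chi_i\varphi)\in\R^k$ are linearly dependent.
Choose $(v_i)_{i\in I}$ with $\sum_iv_i\,p'(\chi_i\varphi)=0$ and $\sum_i|v_i|=\tfrac12$.
In the twin, the action $n$ has the law
\begin{equation*}
 q(L,b)=p'(L,b)\Bigl(1+\sum_{i\in I}v_i\chi_i(L,b)\Bigr).
\end{equation*}
Each $\chi_i$ has conditional mean zero given $L$ under $p'$.
Thus $q$ is a probability distribution under which $L$ has the law $\nu'$.
It has the original support and the original expectation of $\varphi$.

Given any length $L\ge T$, the bit $b_i$ has mean $\tfrac12+\tfrac12v_i$ for $i\in I$.
All other bits, and all bits of shorter cycles, have mean $\tfrac12$.
For $t\le T$, let $G(t)$ be the expected sum of $c-\tfrac12$ over the first $t$ steps of a long cycle.
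Then $|G(t+1)-G(t)|\le\tfrac12$, and
\begin{equation*}
 G(2^{i+1})-G(2^i)=2^{i-1}v_i,\qquad i\in I.
\end{equation*}
Some $i\in I$ has $|v_i|\ge1/(2k+2)$.
After replacing $v$ by $-v$ if necessary, one of the two numbers $N\in\{2^i,2^{i+1}\}$ satisfies
\begin{equation}
\label{eq:peak}
 G(N)\ge\beta T,\quad \beta T<N\le T,\quad\beta=\frac{2^{-k-5}}{k+1}.
\end{equation}

\emph{Collecting the bias.}
Let $R$ be the starting time of the first long cycle when the action $n$ is always used.
Wald's identity and~\eqref{eq:wait} give $\E[R]\le\Gamma T$.
On the event $R>s$, the process starts afresh at its first visit to $z$ after time $s$.
Hence
\begin{equation*}
 \Prob(R>s+t)\ge\Prob(R>s)\,\Prob(R>t),
\end{equation*}
a known property of geometric sums~\cite{Brown90}.
With $\ell=\lceil2\Gamma/\beta\rceil$, Markov's inequality gives
\begin{equation*}
 \Prob(R>\beta T)^\ell\le\Prob(R>\ell\beta T)\le\tfrac12.
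\end{equation*}

Let $u_n$ use the action $n$ at times $t\le\beta T$ and the unmodified action $1$ afterwards.
At most one long cycle starts in this period, and all other cycles contribute zero to the expected sum of $c-\tfrac12$ before time $N$.
For $R\le\beta T$, \eqref{eq:peak} gives $G(N-R)\ge\beta T/2$.
Therefore
\begin{align*}
 J_N^{u_n}(z)-\tfrac12
 &=\frac1N\,\E\bigl[G(N-R)\ind_{\{R\le\beta T\}}\bigr]\\
 &\ge\frac\beta2\bigl(1-2^{-1/\ell}\bigr)=:\gamma_k.
\end{align*}
The constant $\gamma_k$ depends only on $k$ and $\delta$.
The horizon satisfies $N>\beta n$, so Lemma~\ref{lem:restart} completes the proof.
\end{proof}

We can now solve Problem~\ref{prob:main}.

\begin{theorem}[Existence of complete local rules]
\label{thm:main}
For a nonempty set $\Laws$ of distributions on $\{1,2,\dots\}$, the following are equivalent.
\begin{romanlist}
\item $\Laws$ is uniformly integrable.
\item The Bellman rule is complete on $\Class(\Laws)$.
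\item Some sound local rule is complete on $\Class(\Laws)$.
\item For some $k$, a sound local rule of order $k$ is approximately complete on $\Class(\Laws)$.
\end{romanlist}
The same equivalence holds for the chains in $\Class(\Laws)$, with \textup{(i)} replaced by the condition that every $\nu\in\Laws$ has a finite mean.
\end{theorem}

\begin{proof}
For bounded costs, $C\le(1+\sup|c|)\,\tau_z$.
Hence (i) implies Assumption~\ref{ass:ui}, and Theorem~\ref{thm:bellman} gives (ii).
Statement (ii) implies (iii) and (iv).
If (i) fails, consider the model of Proposition~\ref{prop:controlled}.
No sound local rule certifies the valid bound $\tfrac12$ on it, and no sound local rule of order $k$ certifies $\tfrac12+\tfrac12\gamma_k$.
Thus (iii) and (iv) fail.

A chain has a single return-time distribution at $z$, which is uniformly integrable when its mean is finite.
This gives sufficiency for chains, and Proposition~\ref{prop:chains}(i) gives necessity.
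\end{proof}

\section{Case Studies: Finitely Branching Models}
\label{sec:cases}

The models used so far have a state with infinitely many successors or actions.
We now show that the obstruction persists with finitely many of both, and that it can then leave almost nothing to certify.

\subsection{A Gadget with Several Time Scales}

The gadget has integer parameters $d\ge2$ and $B\ge1$ and a parameter $\delta\in\{\tfrac12,\tfrac13,\dots\}$.
Set $\lambda=\delta^2$ and
\begin{equation*}
 \alpha_j=\frac{\lambda^j}{\lambda+\dots+\lambda^d},\qquad
 \ell_j=B\lambda^{-2j},\qquad j=1,\dots,d.
\end{equation*}
The gadget is entered only through its entry state.
From there the process moves to a \emph{hot selector} with probability $\delta$ and to a \emph{cold selector} otherwise.
Each selector moves with probability $\alpha_j$ to its own \emph{corridor} of index $j$.
This is a path of $\ell_j$ states that leads to $z$.
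The states of the hot corridors have cost one, and all other states have cost zero.
Since the selectors use the same probabilities, the choice between hot and cold is independent of the index.

\begin{lemma}[Removing one cold corridor]
\label{lem:gadget}
Let $d\ge k+2$, and fix a test with values in $\R^k$ at the cold selector.
There are an index $j$ and a new distribution at this selector, with the same support and the same expectation of the test, with the following property.
Consider a chain with nonnegative costs that contains the modified gadget.
If the expected time from $z$ to the first entrance into a corridor of the gadget is at most $B$, then $J_{\ell_j}(z)\ge1-7\delta$.
\end{lemma}

\begin{proof}
Let $\varphi_i$ be the value of the test at the first state of the cold corridor $i$.
The $d$ vectors $\alpha_i(1,\varphi_i)\in\R^{k+1}$ satisfy a nontrivial linear relation with coefficients $v_i$.
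Scale it so that $\max_i|v_i|=1$ and $v_j=-1$ for some $j$.
The new distribution is
\begin{equation*}
 \alpha_i'=\alpha_i\bigl(1+(1-\lambda)v_i\bigr).
\end{equation*}
It satisfies $\alpha_j'=\lambda\alpha_j$ and $0<\alpha_i'\le2\alpha_i$ for all $i$.

The exits from the corridors divide a run from $z$ into independent and identically distributed rounds.
Let $R$ be the first time at which a corridor of index at least $j$ is entered.
A round uses the hot corridor $j$ with probability $\delta\alpha_j$.
Since $\lambda\le\tfrac14$, it uses another corridor of index at least $j$ with probability at most
\begin{equation*}
 \lambda\alpha_j+2\sum_{i>j}\alpha_i\le4\lambda\alpha_j.
\end{equation*}
Hence the corridor entered at time $R$ is the hot corridor $j$ with probability at least $1-4\delta$.
On this event the cost before time $\ell_j$ is at least $\ell_j-R$.

We have $\alpha_i\ell_i=\lambda^{j-i}\alpha_j\ell_j$ and $\alpha_j\ell_j\ge\alpha_1\ell_1\ge3B/\lambda$.
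Wald's identity gives
\begin{equation*}
 \E_z[R]\le\frac{B+2\sum_{i<j}\alpha_i\ell_i}{\delta\alpha_j}
 \le\frac{(\frac13+\frac83)\lambda\alpha_j\ell_j}{\delta\alpha_j}=3\delta\ell_j.
\end{equation*}
The two estimates give the claim.
\end{proof}

\subsection{A Null Recurrent Chain}

\begin{theorem}[Maximal gap]
\label{thm:finite}
For every $d\in\{2,3,\dots,\infty\}$ there is an irreducible null recurrent chain with costs in $\{0,1\}$ such that
\begin{romanlist}
\item every state has finitely many successors, and at most $d$,
\item $\frac1N\sum_{t<N}c(X_t)\to0$ almost surely from every state,
\item no sound local rule of order $k\le d-2$ certifies any $\rho<1$.
\end{romanlist}
For $d=\infty$, statement \textup{(iii)} holds for every sound local rule.
\end{theorem}

\begin{proof}
Take states $s_1=z,s_2,\dots$ of cost zero.
From $s_n$ the chain moves to $s_{n+1}$ with probability $\beta_n$, and otherwise to the entry state of a gadget with the parameters $d_n=\min\{d,n+1\}$, $\delta_n=4^{-n}$ and $B_n$.
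Let $\Lambda_n$ be the largest corridor length in this gadget, with $\Lambda_0=0$.
Define recursively
\begin{equation*}
 B_n=\Bigl\lceil\frac{n+2+\Lambda_{n-1}}{\beta_1\cdots\beta_{n-1}}\Bigr\rceil,\qquad
 \beta_n=\frac{\delta_n}{\Lambda_n}.
\end{equation*}
The sequence $\Lambda_n$ increases.
The chain is irreducible and recurrent, and it satisfies (i).
A cycle enters gadget $n$ with probability at least $\tfrac12\beta_1\cdots\beta_{n-1}$, and then lasts at least $B_n\delta_n^{-4}$ steps.
Hence $\E_z[\tau_z]\ge\tfrac12\delta_n^{-4}$ for every $n$, and the chain is null recurrent.

\emph{The true average.}
By recurrence, it suffices to start at $z$.
Fix a gadget $n$ and an index $j$.
Let $e_m$ be the number of hot visits among the first $m$ visits to its two corridors of index $j$.
These visits are hot independently with probability $\delta_n$, so $e_m/m$ is a reverse martingale.
Doob's inequality gives
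\begin{equation*}
 \Prob_z\Bigl(\sup_{m\ge1}e_m/m>2^{-n}\Bigr)\le2^{-n}.
\end{equation*}
Since $\sum_nd_n2^{-n}<\infty$, almost surely there is $n_0$ such that $e_m\le2^{-n}m$ for all $m$, all $j$ and all $n>n_0$.

Consider such a pair $(n,j)$, with corridor length $\ell$, and let $m$ visits begin before time $N$.
Then $(m-1)\ell\le N$.
If $e_m>0$, then $m\ge2$, and the cost in these corridors is at most $e_m\ell\le2^{1-n}N$.
The gadgets $n\le n_0$ contribute at most $\Lambda_{n_0}$ per cycle, and by null recurrence $o(N)$ cycles begin before time $N$.
The limit superior of the time average is thus at most $\sum_{n>n_0}(n+1)2^{1-n}$.
Increasing $n_0$ gives (ii).

\emph{The twin.}
Fix a test family of finite order $k\le d-2$, and apply Lemma~\ref{lem:gadget} to every gadget $n\ge k+1$.
For one such $n$, temporarily replace $\beta_n$ by zero.
Each attempt from $z$ then reaches a corridor of gadget $n$ with probability $\beta_1\cdots\beta_{n-1}$.
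Within $n+2+\Lambda_{n-1}$ steps, it either does so or returns to $z$.
The hypothesis of the lemma therefore holds, and $J_N(z)\ge1-7\delta_n$ for some $N\in[B_n,\Lambda_n]$.
Restoring $\beta_n$ changes the first $\Lambda_n$ steps with probability at most $\beta_n\Lambda_n=\delta_n$.
Thus $J_N(z)\ge1-8\delta_n$ in the twin, and $\Jbar(z)=1$.
\end{proof}

\begin{remark}[Sharpness]
For finite $d$, the threshold $d-2$ is exact.
The indicators of all but one successor form a test family of order $d-1$ whose only twin is the chain itself.
A rule that uses these tests and accepts exactly the valid bounds is sound and complete, although useless as a method.
Thus a rule that is complete for chains with $d$ successors per state needs as many tests as it takes to read the entire kernel.
\end{remark}

\begin{remark}[Almost-sure bounds]
For bounded costs, an almost-sure bound on the limit superior of the time average implies the same bound on $\Jbar$, by Fatou's lemma.
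Theorem~\ref{thm:finite} therefore also excludes complete local rules for almost-sure mean-payoff bounds on countable chains.
\end{remark}

\subsection{A Positive Recurrent Model with Two Actions}

In the next theorem, every stationary policy satisfies the hypotheses of~\cite{KMSS26}, with a common bound on the mean return time.

\begin{theorem}[Positive recurrence does not suffice under control]
\label{thm:twoaction}
For every $k\in\N$ and $\varepsilon\in(0,\tfrac12)$ there is a model with costs in $\{0,1\}$, at most two actions per state and at most $k+3$ successors per action, such that
\begin{romanlist}
\item every stationary policy induces an irreducible positive recurrent chain, and $\E_z^u[\tau_z]$ is bounded over all policies,
\item the bound $\varepsilon$ is valid,
\item no sound local rule of order $k$ certifies any $\rho\le1-\varepsilon$.
\end{romanlist}
\end{theorem}

\begin{proof}
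Choose $\delta\in\{\tfrac12,\tfrac13,\dots\}$ with $7\delta<\varepsilon$.
For $n\ge1$, let $g_n$ be the entry state of a gadget with the parameters $d=k+2$, $\delta$ and $B_n=6\cdot2^n$.
Let $H_n$ be its largest corridor length plus two.
Then $H_n$ bounds the time from $g_n$ to $z$, and $H_n\le K2^{n-1}$ for a constant $K$.
The states $s_1=z,s_2,\dots$ have cost zero and two actions, with the following transition probabilities from $s_n$:
\begin{equation*}
\begin{array}{c|ccc}
 &s_{n+1}&g_n&z\\\hline
 \text{enter}&1/4&3/4&0\\
 \text{skip}&1/2&1/H_n&1/2-1/H_n
\end{array}
\end{equation*}

(i) Let $w(s_n)=K2^n+4$, and inside the gadgets let $w$ be the expected time to reach $z$.
The expression $1+\sum_{y\ne z}p(y\mid s_n,a)w(y)$ is at most $K2^n+2$ for \emph{enter} and at most $K2^n+4$ for \emph{skip}.
Inside the gadgets the corresponding expression equals $w$.
Summing these inequalities up to $\tau_z$ gives $\E_z^u[\tau_z]\le w(z)$ for every policy.
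Both actions can lead to $s_{n+1}$ and to $g_n$, which gives irreducibility.

(ii) No decision is taken inside a gadget.
Given the past, the entrance time and the index, a corridor is hot with probability $\delta$.
Hence $J_N^u(x)\le\delta$ for every policy and every $x=s_n$.
Every other state leads to $z$ in bounded time.

(iii) Fix a test family of order $k$ and apply Lemma~\ref{lem:gadget} to every gadget.
Let $u_n$ choose \emph{enter} at $s_n$ and \emph{skip} at all other $s_i$.
Under $u_n$, a cycle visits $g_n$ with probability $\tfrac34\cdot2^{1-n}\ge2^{-n}$.
It visits at most two of the states $s_i$ in expectation.
Each of these visits accounts for at most three expected steps outside the corridors of gadget $n$.
By Wald's identity, such a corridor is entered after an expected time of at most $6\cdot2^n=B_n$.
Lemma~\ref{lem:gadget} gives $J_N^{u_n}(z)\ge1-7\delta$ for some $N\ge B_n$.
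By Lemma~\ref{lem:restart}, some policy in the twin has $\Jbar^u(z)\ge1-7\delta>1-\varepsilon$.
\end{proof}

The proof of (i) applies to the twin as well.
The conclusion therefore holds even for rules that are only required to be sound on models that satisfy (i).

\subsection{The Simple Random Walk}

When every state has two successors, one test determines the kernel and the twin argument gives nothing.
Two natural types of rule still fail there.
Fix the simple symmetric random walk on $\Z$ and let the cost vary.
A \emph{labeling rule} consists of a label set $\mathcal L$ and sets $\mathcal C_x\subseteq[0,1]\times\mathcal L^3$ for $x\in\Z$.
It accepts a cost $c:\Z\to[0,1]$ if there is $f:\Z\to\mathcal L$ with
\begin{equation*}
 \bigl(c(x),f(x-1),f(x),f(x+1)\bigr)\in\mathcal C_x\quad\text{for all }x.
\end{equation*}
It is \emph{convex} if $\mathcal L=\R^k$ and every $\mathcal C_x$ is convex.
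This covers all systems of one-step linear or semidefinite constraints on the cost and finitely many functions.

\begin{theorem}[Convex rules and countable labels]
\label{thm:walk}
Let a labeling rule be convex or have a countable label set.
If it accepts every cost with $J=\Jbar=\tfrac12$, then it accepts a cost with $\Jbar(0)=1$.
\end{theorem}

\begin{proof}
Let $I_j=\{x\in\Z\mid2^{j^2}\le x<2^{(j+1)^2}\}$.
For $D\subseteq\N$, define $c_D(0)=\tfrac12$, and for $x\in I_j$ define $c_D(x)=\ind_{\{j\in D\}}$ and $c_D(-x)=1-c_D(x)$.
By symmetry, $\E_0[c_D(X_t)]=\tfrac12$ for all $t$.
By recurrence, $J=\Jbar=\tfrac12$ at every state.
Hence $c_D$ is accepted with some labeling $f_D$.

Suppose that two accepted pairs of a cost and a labeling have the same labels at $0$ and at $1$.
Using the first pair on $x\ge1$ and the second on $x\le0$ gives an accepted pair.
We use this to obtain an accepted cost that equals one on $I_j\cup(-I_j)$ for infinitely many $j$.
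Such a cost has $\Jbar(0)=1$.
Indeed, with $N=4^{j^2+j}$, the central limit theorem gives $\Prob_0(|X_t|\in I_j)\to1$ as $j\to\infty$, uniformly in $t\in[N/j,N]$.

If $\mathcal L$ is countable, then uncountably many sets $D$ share the value of $(f_D(0),f_D(1))$.
Among them are $D$ and $D'$ with $D\setminus D'$ infinite.
We use $D$ on the right and $D'$ on the left.

If the rule is convex, choose $D_1,\dots,D_{2k+2}$ such that every pattern of membership in these sets occurs for infinitely many $j$.
By Radon's theorem, the points $(f_{D_i}(0),f_{D_i}(1))\in\R^{2k}$ split into two groups whose convex hulls meet.
The corresponding convex combinations of the pairs $(c_{D_i},f_{D_i})$ are accepted and have the same labels at $0$ and $1$.
We use the first on the right and the second on the left.
The resulting cost is one on $I_j\cup(-I_j)$ whenever $j$ lies in all sets of the first group and in none of the second.
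\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For bounded costs and classes specified by return times, a sound and complete local rule for the long-run average cost exists exactly under positive recurrence for chains, and exactly under uniform integrability for controlled chains.
Inside this boundary two one-step expectations suffice, and outside it no finite number does.
A complete proof system for all countable models must therefore read more of the kernel, for instance through functions of the state and an unbounded clock.
Our controlled results concern upper bounds on the limit superior and lower bounds on the limit inferior, for all policies.
We have not determined the boundary for lower bounds on the limit superior under control, or for general state spaces.

\appendices

\section{Proof of Lemma~\ref{lem:restart}}
\label{app:restart}

\begin{proof}
We may assume $\gamma\ge0$.
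Let $t_0=0$, and suppose that $u$ is defined before a deterministic time $t_i$.
From $t_i$ on, follow the policy that leads to $z$, and let $V\ge t_i$ be the first time at $z$.
Choose an integer $s\ge t_i$ with $\Prob(V\le s)\ge1-2^{-i}$, and choose $n$ with $N_n\ge2^i(s+1)$.
Set $t_{i+1}=s+N_n$.
From $V$ until $t_{i+1}$, follow $u_n$ with its history started at $V$.
On the event $V\le s$, this policy runs for at least $N_n$ steps.
Since the costs are nonnegative,
\begin{equation*}
 J^u_{t_{i+1}}(z)\ge\frac{(1-2^{-i})\gamma N_n}{s+N_n}\ge\frac{1-2^{-i}}{1+2^{-i}}\,\gamma.
\end{equation*}
Letting $i\to\infty$ proves the claim.
\end{proof}

\section{Proof of Lemma~\ref{lem:tail}}
\label{app:tail}

\begin{proof}
Let $v=(1,\varphi)$.
Let $\mathcal K$ be the set of finite nonnegative combinations of the vectors $v(\omega)$, and let $E$ be its linear span.
The vector $\mu(v)$ lies in $E$.
If it were not in the interior of $\mathcal K$ relative to $E$, there would be a nonzero linear functional on $E$ that is nonnegative on $\mathcal K$ and nonpositive at $\mu(v)$.
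Since $\mu$ is positive on $\Omega$, this functional would vanish at every $v(\omega)$ and hence on $E$, which is impossible.

Thus $\mathcal K$ contains a simplex that is a neighborhood of $\mu(v)$ in $E$.
Its vertices are nonnegative combinations of the $v(\omega)$ with $\omega$ in a finite set $F$.
Choose $\kappa\in(0,1]$ such that the simplex contains the ball of radius $\kappa$ around $\mu(v)$ in $E$.
If $r(g)\le\kappa$, then $r(v)\in E$ and $|r(v)|\le\kappa$.
Hence $\mu(v)-r(v)=q_0(v)$ for a nonnegative measure $q_0$ on $F$.
The first coordinate shows that $q_0+r$ has mass one, and the others give $(q_0+r)(\varphi)=\mu(\varphi)$.
\end{proof}

\end{document}
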